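\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{{\boldsymbol\tau}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Int}{\operatorname{int}}

\title{\LARGE \bf A Data-Rate Law for Optimal Triggering of Plants with Few Stable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of transmissions needed by \textit{optimal} triggering is investigated for a loop whose controller is given in advance, whose packets carry the exact state, and whose network is available every $\Delta$ seconds. The plant is linear, noise-free and controllable, its eigenvalues are simple and off the imaginary axis, and its stable modes, if any, are independently actuated. Let $H>0$ be the sum of its unstable eigenvalues. Under Zero-Order-Hold, the optimal long-run transmission rate is shown to be $(H+o(1))/\ln(1/\Delta)$ as $\Delta\to0$ outside a set of density zero. This holds for almost every stabilizing gain and almost every initial state that finitely many unclocked transmissions could bring to rest. The last condition is verified for all states in explicit families of every order. Hence a packet is worth the information in its time stamp, although the controller never decodes time stamps, and periodic sampling is worse by an unbounded factor. Afterwards, the law is extended to holds that use an imperfect model, for plants without stable modes and under explicit nondegeneracy conditions, and to local exponential stabilization of nonlinear plants whose linearization satisfies the conditions for all states.
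\end{abstract}

\section{Introduction}

In a \textit{Networked Control System} (NCS), each transmission from the sensor to the controller takes a slot that another task could have used. Often the controller has been designed beforehand and cannot be changed, so that the only remaining decision is \textit{when} to transmit. Heydari \cite{Heydari} posed this decision as an optimal control problem, with a cost on the state and a price per transmission, and approximated its solution by dynamic programming. He also observed that a constant price can make the infinite-horizon cost unbounded, and therefore let the price vanish at the origin. The speed at which the constant-price cost grows is, however, the quantity a network designer needs. It is the bandwidth that the loop occupies under the best possible trigger.

Three lines of work bear on this quantity.
a) Event-triggered control supplies rules that certify stability for a given controller, under Zero-Order-Hold (ZOH) \cite{Tabuada,PETC} or under a model-based, Generalized ZOH (GZOH) \cite{Garcia}. The average traffic of a given rule can be computed \cite{Gleizer1}, and it can be reduced by sampling earlier than the rule requires \cite{Gleizer2}.
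b) Limits on triggering are known under a disturbance attenuation requirement, with the controller free to be chosen \cite{Antunes}.
c) Data-rate theorems \cite{Tatikonda,Nair} state that stabilization needs $H$ nats per second, where $H$ is the sum of the unstable eigenvalues. The timing of packets can carry this information \cite{Kofman,Pearson,Khojasteh}. In these studies the payload is finite, and the receiver is \textit{designed} to decode the timing.

In the problem of \cite{Heydari}, the payload is an exact real vector, so the usual information bound is empty. The receiver is fixed and ignores time stamps, so the usual coding schemes are unavailable. To the best of the author's knowledge, no matching bounds on the optimal rate were known for this problem beyond scalar plants.

The contribution of this study is the law
\begin{equation}
\text{optimal transmission rate}=\frac{H+o(1)}{\ln(1/\Delta)}, \label{law}
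\end{equation}
where the sampling time $\Delta$ tends to zero outside a set of density zero. It is proved under ZOH for noise-free controllable linear plants of any order with simple eigenvalues off the imaginary axis and independently actuated stable modes. Generically, this means no more stable modes than inputs. The law holds for almost every stabilizing gain and almost every initial state that could be brought to rest by finitely many transmissions if there were no clock. All states have this property in explicit families of every order. Some condition of this kind is necessary: for a plant without stable modes in which no nonzero state has the property, the rate stays bounded away from zero.

Under these conditions, exact packets are worth no more than the $\ln(1/\Delta)$ nats of their time stamps, and all of those nats can be used, with the plant itself doing the decoding. Periodic sampling, in contrast, has a rate bounded away from zero.

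The lower bound adapts the volume argument of data-rate theory, in the determinant form given for switched systems in \cite{DJM}. The main work is the upper bound, in which almost every transmission must use almost all of its timing resolution. It combines two maneuvers with a rounding procedure that passes each timing error on to later transmissions, in the spirit of sigma-delta modulation \cite{SigmaDelta}.

The rest of this paper is organized as follows. Section \ref{S:prob} gives the formulation, and Section \ref{S:idea} explains the idea. Section \ref{S:main} establishes the law, and Section \ref{S:states} identifies the initial states it covers. Extensions to GZOH and to nonlinear plants, examples, and conclusions follow. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{S:prob}

Let the plant and its controller be
\begin{equation}
\dot x=Ax+Bu,\quad u=Kd,\quad x\in\R^n,\ u\in\R^m, \label{plant}
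\end{equation}
where $d$ is the last state received and $A_c:=A+BK$ is Hurwitz. Write $x_k:=x(k\Delta)$, and let $v_k=1$ if $x_k$ is transmitted and $v_k=0$ otherwise, with $v_0=1$. The sensor knows $A$, $B$ and $K$, and the network has no delays or losses. As in \cite{Heydari}, the cost is
\begin{equation}
J=\psi(x_N)+\sum_{k=0}^{N-1}\big(Q(x_k)+cv_k\big),\quad c>0 .
\end{equation}
Here $Q$ is a positive definite and $\psi$ a positive semi-definite quadratic form. Let $V_N^*(x)$ be the minimum of $J$ from $x_0=x$. The \textit{optimal transmission rates} are
\begin{equation*}
r_-(\Delta,x):=\liminf_{N\to\infty}\frac{V_N^*(x)}{cN\Delta},\quad
r_+(\Delta,x):=\limsup_{N\to\infty}\frac{V_N^*(x)}{cN\Delta}.
\end{equation*}
Throughout, $L:=\ln(1/\Delta)$, the sum of the eigenvalues of $A$ with positive real part is $H$, and the number of those with negative real part is $n_s$.

\begin{Assumption}\label{A1}
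The pair $(A,B)$ is controllable, $B$ has full column rank, the eigenvalues of $A$ are simple and off the imaginary axis, and $H>0$. In an eigenbasis of $A$, the $n_s$ rows of $B$ that belong to the stable modes are linearly independent.
\end{Assumption}

The last requirement is automatic if $n_s\le1$ or $m=n$, and generic if $n_s\le m$. Assumption \ref{A1} is in force in all the results.

If $x$ is transmitted and then held for $\tau$ seconds, the state becomes $M(\tau)x$, where
\begin{equation}
M(\tau):=e^{A\tau}+\int_0^\tau e^{As}ds\,BK=I+\int_0^\tau e^{As}ds\,A_c . \label{M}
\end{equation}
A \textit{schedule} is a list $\bt=(\tau_1,\dots,\tau_l)$ of positive intervals, and $M_\bt:=M(\tau_l)\cdots M(\tau_1)$. It is a \textit{grid schedule} if every $\tau_j$ is a multiple of $\Delta$. The \textit{direction} of a nonzero vector is the line that it spans.

\begin{Def}
A time $\tau^*>0$ is \textit{singular} if $\det M(\tau^*)=0$. A schedule is \textit{nonsingular} if none of its intervals is singular. The sampling time is \textit{nonresonant} if every singular time is at distance at least $\Delta/L$ from $\Delta\mathbb{Z}$.
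\end{Def}

There will be finitely many singular times, so the resonant values fill a fraction $O(1/\ln(1/\Delta_0))$ of $(0,\Delta_0)$. Some values must be excluded, since for a scalar plant with $\tau^*\in\Delta\mathbb{Z}$ two packets suffice forever.

\begin{Def}\label{D:U}
A state $x\ne0$ \textit{can be brought to rest} if $x=M_\bt^{-1}y$ for a nonsingular, possibly empty, schedule $\bt$ and some $y\in\ker M(\tau^*)$, with $\tau^*$ singular. The set $\U$ consists of the states having such a representation at which the derivative of $(\bt,y)\mapsto M_\bt^{-1}y$, with $y$ ranging over $\ker M(\tau^*)$, is onto.
\end{Def}

Without a clock, such a state reaches the origin after finitely many transmissions. The set $\U$ is an open cone, and by Sard's theorem it contains almost every state that can be brought to rest.

\section{Basic Idea for the Solution}\label{S:idea}

Consider first a scalar plant with $A=a>0$. The function $M(\tau)$ changes sign at some $\tau^*$. Transmitting at the nearest grid point multiplies the state by $O(\Delta)$, and this pays for a silence of about $L/a$ seconds. Repeating the first step many times before one long silence gives the rate $a/L$.

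For $n>1$, the matrix $M(\tau^*)$ annihilates a single direction, and the state must be kept close to that direction. An interval $\tau^*+\delta$ shrinks the state by the factor $\delta$, but it magnifies the errors in the $n-1$ angular coordinates by $1/\delta$. A rounding error $\Delta$ can be cancelled by adjusting the next $n-1$ intervals by at most $\Delta\delta^{1-n}$. This must be small compared with $\delta$, so each packet can shrink the state by about $\Delta^{1/n}$.

Shrinking all modes equally is wasteful when they grow at different rates $a_1\le\dots\le a_n$, where a stable mode under a held input has rate zero. The second maneuver uses long silences of length $T$, each of which starts almost along a slowest mode. The state then grows at the rate $a_1$ only. A rounding error is cancelled by adjustments of size $\Delta\exp(\sum_i(a_i-a_1)T)$, so $T$ can be almost $L/\sum_i(a_i-a_1)$. The remaining growth is removed by the first maneuver. The total number of packets per second is
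\begin{equation*}
\frac{\sum_i(a_i-a_1)}{L}+\frac{na_1}{L}=\frac HL .
\end{equation*}

\section{The Optimal Transmission Rate}\label{S:main}

Both maneuvers need nondegeneracy conditions. Take a complex eigenbasis $e_1,\dots,e_n$ of $A$, with eigenvalues $\lambda_i$. The stable modes come first. The unstable ones follow by increasing real part, with ties ordered by decreasing imaginary part. Let $\Pi_s$ and $\Pi_u$ be the stable and unstable projections. Put $\mu_i:=0$ for $i\le n_s$ and $\mu_i:=\lambda_i$ otherwise, and
\begin{equation*}
\Lambda:=\operatorname{diag}(\mu_i),\quad a_i:=\operatorname{Re}\mu_i,\quad p:=\max(1,n_s).
\end{equation*}
By (\ref{M}), as $\tau\to\infty$,
\begin{equation}
e^{-\Lambda\tau}M(\tau)\to E:=\Pi_uA^{-1}A_c-\Pi_sA^{-1}BK. \label{E}
\end{equation}

\begin{Def}\label{D:reg}
The loop is \textit{regular} if the following hold.

(R1) The matrix $E$ is invertible, and so is the leading $p\times p$ block $F_0$ of $F:=E^{-1}$. Moreover, with $Z:=A+BKF\Pi_s$, let $g_k(\zeta)$ be the determinant of the first $k+1$ rows of
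\begin{equation*}
[\,Fe_1\ \cdots\ Fe_k\ \ ZF\zeta\,],\quad \zeta\in\Span\{e_1,\dots,e_p\}.
\end{equation*}
None of the linear forms $g_k$, $p\le k<n$, vanishes identically.

(R2) At every singular time, zero is a simple eigenvalue of $M(\tau^*)$, with unit eigenvector $q$, and the pair $(M(\tau^*),M'(\tau^*)q)$ is controllable.

(R3) The matrices $A$ and $BK$ have no common invariant subspace other than $\{0\}$ and $\R^n$.
\end{Def}

\begin{Thm}\label{T:gen}
The loop is regular for almost every gain $K$.
\end{Thm}

Three consequences of regularity will be used. First, $M'=AM+BK$ and (\ref{E}) give, as $\tau\to\infty$,
\begin{equation}
\begin{split}
M(\tau)^{-1}&=(F+o(1))e^{-\Lambda\tau},\\
Z(\tau)&:=M'(\tau)M(\tau)^{-1}\to Z .
\end{split}\label{asym}
\end{equation}
Second, there are finitely many singular times, since $\det M$ is analytic and $e^{-H\tau}\det M(\tau)\to\det E\neq0$. Each is a simple zero, because controllability gives $w^TM'(\tau^*)q\ne0$ for the left null vector $w$ of $M(\tau^*)$. Third, the family $M(\cdot)$ is \textit{irreducible}. Indeed, a subspace invariant under it is invariant under $M'(0)=A_c$ and $M''(0)=AA_c$, hence under $A$ and $BK$.

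\begin{Thm}\label{T:low}
Let the loop be regular. There is a constant $C$ such that, for every small nonresonant $\Delta$ and almost every $x$,
\begin{equation}
r_-(\Delta,x)\ge\frac{H-1/L}{L+\ln L+C}. \label{lower}
\end{equation}
From these states, the same bound holds for the lower limit of the number of transmissions per second of every triggering sequence that keeps the state bounded.
\end{Thm}

\textit{Proof}: Let $\varrho(\tau)$ be the smaller of $1$ and the distance from $\tau$ to the singular times. Then $|\det M(\tau)|\ge c_1e^{H\tau}\varrho(\tau)$ for some $c_1>0$. By nonresonance,
\begin{equation}
\sum_{\tau=\Delta,2\Delta,\dots}\frac{e^{(H-1/L)\tau}}{|\det M(\tau)|}\le\Theta:=\frac{c_2L}{\Delta}. \label{theta}
\end{equation}
If $j$ transmissions occur before step $N$, then $x_N=M_\bt x_0$ for a grid schedule with $j$ intervals and duration $N\Delta$. For each such schedule, the set of $x_0$ with $|x_N|\le N$ has volume $c_3N^n/|\det M_\bt|$. By (\ref{theta}), the union of these sets over all schedules with $j\le rN\Delta$ has volume at most
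\begin{equation*}
c_3N^ne^{-(H-1/L)N\Delta}\sum_{j\le rN\Delta}\Theta^j .
\end{equation*}
This is summable in $N$ if $r\ln\Theta<H-1/L$. By the Borel--Cantelli lemma, for almost every $x_0$ and all large $N$, every triggering sequence has either $j>rN\Delta$ or $|x_N|>N$. In the second case the state cost is at least a constant times $N^2$. Both claims follow by letting $r$ increase to $(H-1/L)/\ln\Theta$ along a sequence. \qed

The next theorem is the principal result. It needs no condition on resonance.

\begin{Thm}\label{T:up}
Let the loop be regular, let $\K$ be a compact set of directions in $\U$ with nonempty interior, and let $\epsilon>0$. For every small $\Delta$ there is a finite list of grid schedules, each with at most $(H+\epsilon)/L$ intervals per second of its duration, with the following property. For every $x$ with direction in $\K$, some $\bt$ in the list satisfies
\begin{equation}
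|M_\bt x|<|x|/2,\qquad \text{direction of }M_\bt x\in\Int\K . \label{cycle}
\end{equation}
Consequently, $r_+(\Delta,x)\le(H+\epsilon)/L$ for all these $x$.
\end{Thm}

The last statement follows from the triggering policy that selects a schedule satisfying (\ref{cycle}), runs it, and repeats. Since the list is finite, the state decays exponentially and its total cost is finite.

\begin{Cor}\label{C:law}
For almost every stabilizing gain the following holds. Given $\epsilon>0$ and a compact set of directions in $\U$, for every small nonresonant $\Delta$ and almost every $x$ with direction in that set,
\begin{equation*}
\frac{H-\epsilon}{\ln(1/\Delta)}\le r_-(\Delta,x)\le r_+(\Delta,x)\le\frac{H+\epsilon}{\ln(1/\Delta)} .
\end{equation*}
\end{Cor}

For comparison, $|\det M(\tau)|\to\infty$, so the stabilizing periods of periodic sampling are bounded independently of $\Delta$. If $n_s=0$, then $M(\tau)^{-1}\to0$. The intervals are then also bounded for every trigger that keeps a fixed quadratic Lyapunov function from increasing between consecutive transmissions. Wherever Corollary \ref{C:law} applies, these schemes miss the optimal rate by a factor of order at least $\ln(1/\Delta)$.

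\section{Initial States Covered by the Law}\label{S:states}

\begin{Thm}\label{T:U}
Let the loop be regular.

a) The set $\U$ is nonempty if and only if a singular time exists.

b) If $n_s=0$ and no singular time exists, then $r_-(\Delta,x)\ge r_0>0$ for all $\Delta$ and all $x\ne0$.

c) A singular time exists if $n_s=0$ and $n$ is odd. One also exists if $m=1$ and $A_c$ has a real eigenvalue to the left of all eigenvalues of $A$.

d) If $n\le2$ and a singular time exists, then $\U=\R^n\setminus\{0\}$.

e) Let $m=1$ and let the eigenvalues of $A$ be real and positive. Suppose that the spectrum of $A_c$ is simple and consists, in order of strictly decreasing real part, of one real eigenvalue, then nonreal conjugate pairs, and finally one more real eigenvalue if $n$ is even. Then $\U=\R^n\setminus\{0\}$.
\end{Thm}

Parts b) and d) settle all regular second-order loops without stable modes. Either $\det M$ has a positive zero and (\ref{law}) holds from almost every state, or it has none and the rate stays bounded away from zero. By pole placement, part e) gives, for each plant it covers and in every order, an open set of gains for almost all of which (\ref{law}) holds from almost every state.

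\section{Extension to Generalized Zero-Order-Hold}

Let $n_s=0$, and let the controller propagate its stored state between transmissions by a model $\dot d=Sd$, with the eigenvalues of $S$ in the closed left half-plane. Then
\begin{equation*}
M(\tau)=e^{A\tau}\Big(I+\int_0^\tau e^{-As}BKe^{Ss}ds\Big).
\end{equation*}
Let $E$ be the limit of the bracket, and use Definition \ref{D:reg} with this $E$ and with $Z=A$.

\begin{Thm}\label{T:GZOH}
For a regular GZOH loop with $n_s=0$, the conclusions of Theorems \ref{T:low} and \ref{T:up} and of Theorem \ref{T:U}a),b) hold.
\end{Thm}

\textit{Proof}: Besides (R1) and (R2), those proofs use only that $M$ is entire, that $M(0)=I$, relations (\ref{asym}), and irreducibility. Relations (\ref{asym}) follow from $M'=AM+BKe^{S\tau}$. A subspace invariant under $M(\cdot)$ is invariant under $Z(0)=A_c$ and under $\lim Z(\tau)=A$, so it is trivial by (R3). \qed

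The exact model $S=A_c$ gives $E=0$ and needs a single packet. Condition (R1) therefore describes an imperfect model. For regular loops and states in $\U$, such a model leaves the leading term of the optimal rate the same as with no model at all. Regularity is assumed here, as its genericity is proved only for ZOH.

\section{Extension to Nonlinear Plants}

Let $\dot x=f(x,u)$ and $u=h(d)$ under ZOH, where $f$ and $h$ are continuously differentiable, vanish at the origin, and have the linearization (\ref{plant}). Call $r$ \textit{achievable} if there are a triggering policy and constants $C,\alpha>0$ such that, for all $x_0$ near the origin, $|x_k|\le Ce^{-\alpha k}|x_0|$ for all $k$, and at most $rt+C$ transmissions occur in $[0,t]$ for all $t$. Let $R(\Delta)$ be the infimum of the achievable rates.

\begin{Thm}\label{T:NL}
If the linearized loop is regular and $\U=\R^n\setminus\{0\}$, then $R(\Delta)\ln(1/\Delta)\to H$ as $\Delta\to0$ through nonresonant values.
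\end{Thm}

\textit{Proof}: Apply Theorem \ref{T:up} with $\K$ the set of all directions. For fixed $\Delta$, each of the finitely many schedules maps $x$ to $M_\bt x+o(|x|)$ in the nonlinear loop. Near the origin, the selected schedule thus contracts the norm by a factor of at most $3/4$, and the intermediate states are $O(|x|)$. Hence $(H+\epsilon)/L$ is achievable.

Conversely, let $r$ be achievable, and take $x$ outside the null set of Theorem \ref{T:low}. Start the nonlinear loop at $\theta x$. Along a sequence $\theta\to0$, the binary triggering sequences converge term by term. Then $x_k/\theta$ converges to the linear trajectory from $x$ under the limit sequence. That trajectory is bounded and has at most $rt+C$ transmissions in $[0,t]$. So $r$ is at least the right hand side of (\ref{lower}). \qed

\section{Examples}

\subsection{Scalar Plant with ZOH and GZOH}
The first example of \cite{Heydari} is $\dot x=\sin x+u$ with $h(x)=-\sin x-x$. Here $H=1$, $M(\tau)=2-e^\tau$ and $\tau^*=\ln2$. The loop is regular, so $R(\Delta)\sim1/L$ for nonresonant $\Delta$. The imperfect model used there linearizes to $S=-3/4$, which gives $M(\tau)=(8e^{-3\tau/4}-e^\tau)/7$ and $\tau^*=\frac47\ln8$. By Theorem \ref{T:GZOH}, the linearized GZOH loop has the same asymptotic rate.

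\subsection{Inverted Pendulum}
Let $\ddot z=\sin z+u$ and $h=-k_1z-k_2\dot z$, with $k_1>1$ and $k_2>\sqrt{2k_1-1}$. There is one stable mode, and $H=1$. With $\theta:=\tanh(\tau/2)$,
\begin{equation*}
(1-\theta^2)\det M(\tau)=1-2k_2\theta+(2k_1-1)\theta^2 .
\end{equation*}
This is negative at $\theta=1/\sqrt{2k_1-1}<1$, so a singular time exists. By Theorems \ref{T:gen}, \ref{T:U}d) and \ref{T:NL}, $R(\Delta)\sim1/L$ for almost every such gain and nonresonant $\Delta$.

\section{Conclusions}

For generic loops with independently actuated stable modes, and almost all states that can be brought to rest, optimal triggering was shown to need $(H+o(1))/\ln(1/\Delta)$ packets per second at nonresonant sampling times. The result is an asymptotic limit for the noise-free problem. The policies that approach it drive the state very close to the origin before each series of silences, and no tolerance to noise or model error that is uniform in $\Delta$ is claimed. Three cases are left open: plants with more stable modes than inputs, for which $\det M$ no longer grows at the rate $H$; states outside $\U$ that are not covered by Theorem \ref{T:U}b); and the genericity of regular GZOH loops.

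\appendix

This Appendix contains the proofs of Theorems \ref{T:gen}, \ref{T:up} and \ref{T:U}.

\textit{\textbf{Proof of Theorem \ref{T:gen}}}:
Work in the eigenbasis. By controllability no row of $B$ vanishes, so all entries of $BK$ are nonzero for almost every $K$. The complexification of an invariant subspace of $A$ is spanned by some of the $e_i$, and (R3) follows.

The conditions in (R1) are rational in $K$. It therefore suffices to satisfy them at one $K$, which may be complex. Let first $n_s=0$ and $K=\theta K'$ with $\theta$ small. Then $F=I-\theta A^{-1}BK'+O(\theta^2)$ and $Z=A$. Subtracting $\lambda_1Fe_1$ from the last column gives
\begin{equation*}
g_k(e_1)=-\theta(1-\lambda_1/\lambda_{k+1})(BK')_{k+1,1}+O(\theta^2),
\end{equation*}
which is nonzero for generic $K'$.

If $n_s\ge1$, partition into stable and unstable blocks and take $K=[K_s\ \ 0]$. Choose $K_s$ so that $B_sK_s$ is invertible and no row of $B_uK_s$ vanishes. Then $F_0=-(B_sK_s)^{-1}A_s$, $Fe_i=e_i$ for $i>p$, and
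\begin{equation*}
F\zeta=\begin{bmatrix}F_0\zeta\\-A_u^{-1}B_uK_sF_0\zeta\end{bmatrix},\ \
ZF\zeta=\begin{bmatrix}0\\B_uK_s(F_0-I)F_0\zeta\end{bmatrix}.
\end{equation*}
Hence $g_k(\zeta)$ is $\det F_0$ times entry $k+1$ of $ZF\zeta$. This form is nonzero once $K_s$ is scaled to make $F_0-I$ invertible.

For (R2), put $\varphi(\lambda):=\int_0^\tau e^{-\lambda s}ds$. Then $M(\tau)=e^{A\tau}(I+\varphi(A)BK)$, and $\varphi(A)$ is invertible. The null vectors of $M(\tau)$ are exactly the vectors
\begin{equation}
q=\varphi(A)B\eta\quad\text{with}\quad Kq=-\eta, \label{inc}
\end{equation}
and for these $M'(\tau)q=-B\eta$. The triples $(\tau,[\eta],K)$ with $\eta\ne0$ that satisfy (\ref{inc}) form an affine bundle over $(0,\infty)\times\R\mathbb{P}^{m-1}$, with fibers of dimension $m(n-1)$. This is a connected analytic manifold of dimension $mn$. Condition (R2) fails exactly where
\begin{equation}
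\operatorname{tr}(\operatorname{adj}M)\,\det[\,B\eta\ \ MB\eta\ \cdots\ M^{n-1}B\eta\,]=0. \label{bad}
\end{equation}
If (\ref{bad}) is not an identity, its solutions form a null set. Their projection to the $mn$-dimensional space of gains is then null as well.

The left hand side of (\ref{bad}) is polynomial on each fiber, so a complex $K$ may again be used. Choose $\eta$ such that all entries $\beta_i$ of $B\eta$ are nonzero. Choose $\tau$ such that the $e^{\lambda_i\tau}$ are distinct and the $\varphi(\lambda_i)$ are distinct, and let $K=-\eta e_1^T/q_1$. Then $M=e^{A\tau}(I-qe_1^T/q_1)$ has the simple eigenvalues $0,e^{\lambda_2\tau},\dots,e^{\lambda_n\tau}$. Its left eigenvectors are $e_1^T$ and $e_i^T-(q_i/q_1)e_1^T$, $i\ge2$. Their products with $B\eta$ are $\beta_1$ and $\beta_i(1-\varphi(\lambda_i)/\varphi(\lambda_1))$, all nonzero. So (\ref{bad}) fails at this point. \qed

Three lemmas are needed for Theorem \ref{T:up}. The first moves a schedule onto the grid. Let $W\subset\R^n$ be a subspace of codimension $\nu\le l$, and set
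\begin{equation*}
X(\bt,y):=M(\tau_1)^{-1}\cdots M(\tau_l)^{-1}y,\quad y\in W .
\end{equation*}
Given $\sigma,\rho>0$, measure increments $(\bt',y')$ by the norm $\max(\max_j|\tau_j'|/\sigma,\ |y'|/\rho)$. The \textit{box} is the open unit ball of this norm about a nominal point $(\bar\bt,\bar y)$, and its schedules are assumed nonsingular. For $0\le i\le l-\nu$, let $D_i$ be the derivative of $X$ with respect to the $n$ variables $(\tau_{i+1},\dots,\tau_{i+\nu},y)$.

\begin{Lem}\label{L:round}
Let $z\in\R^n$, $(l+1)\vartheta<1$ and $\Delta\le\vartheta\sigma$. Suppose that throughout the box all $D_i$ are invertible, $\|D_0^{-1}z\|\le\vartheta$, and
\begin{equation}
\Delta\,\|D_i^{-1}\partial X/\partial\tau_i\|\le\vartheta,\quad1\le i\le l-\nu. \label{gain}
\end{equation}
Then some $(\bt,y)$ within distance $(l+1)\vartheta$ of $(\bar\bt,\bar y)$ satisfies $X(\bt,y)=X(\bar\bt,\bar y)+z$ and $\tau_1,\dots,\tau_{l-\nu}\in\Delta\mathbb{Z}$.
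\end{Lem}

\textit{\textbf{Proof of Lemma \ref{L:round}}}:
First move $(\tau_1,\dots,\tau_\nu,y)$ for unit time along the vector field $D_0^{-1}z$. This adds $z$ to $X$. Then, for $i=1,\dots,l-\nu$ in turn, increase $\tau_i$ at unit speed until it lies on the grid. Meanwhile, move $(\tau_{i+1},\dots,\tau_{i+\nu},y)$ with velocity $-D_i^{-1}\partial X/\partial\tau_i$. This keeps $X$ and $\tau_1,\dots,\tau_{i-1}$ fixed. Each of the at most $l+1$ stages has length at most $\vartheta$. The path therefore stays in a compact part of the box, and every stage can be completed. \qed

Below, $\Delta\to0$ while the number $l$ of intervals and a parameter $\gamma\in(0,1)$ stay fixed. Implied constants may depend on both. For a singular time, write $M_*:=M(\tau^*)$ and $b:=M'(\tau^*)q$. Its two \textit{exceptional hyperplanes} are
\begin{equation*}
\operatorname{range}M_*\quad\text{and}\quad\Span\{b,M_*b,\dots,M_*^{n-2}b\}.
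\end{equation*}
The vector $q$ lies outside the first, since zero is a simple eigenvalue. It lies outside the second, since otherwise $M_*q=0$ would make $M_*b,\dots,M_*^{n-1}b$ dependent.

\begin{Lem}\label{L:con}
Let $l\ge n$ and $\delta:=\Delta^{(1-\gamma)/n}$. Let $\bar y=\bar y(\Delta)$ converge to a vector outside the exceptional hyperplanes of $\tau^*$, and put $\bar x:=M(\tau^*+\delta)^{-l}\bar y$. Then $|\bar x|\asymp\delta^{-l}$, and the direction of $\bar x$ tends to that of $q$. For every $x=\bar x+O(\Delta|\bar x|)$ there is a grid schedule of $l$ intervals with
\begin{equation*}
M_\bt x=\theta\bar y+O(\Delta^{1/n}),\quad 1/2\le\theta\le3/2 .
\end{equation*}
\end{Lem}

\textit{\textbf{Proof of Lemma \ref{L:con}}}:
Take $W=\R\bar y$, $\nu=n-1$, $\bar\tau_j=\tau^*+\delta$, $\sigma=\delta/2$ and $\rho=|\bar y|/2$. For a point of the box, let $x^l:=y$ and $x^{j-1}:=M(\tau_j)^{-1}x^j$. With $w$ the left null vector of $M_*$,
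\begin{equation}
M(\tau^*+s)^{-1}=\frac{qw^T}{s\,w^Tb}+O(1),\quad s\to0 . \label{pole}
\end{equation}
Here $w^Tq\ne0$, and $w^Ty$ stays away from zero. Hence, uniformly on the box, $|x^{j-1}|\asymp|x^j|/\delta$, and the direction of $x^j$ tends to that of $q$ for $j<l$. This gives the claims on $\bar x$.

Fix $i$, and multiply the derivatives of $X$ on the left by $M(\tau_{i+\nu})\cdots M(\tau_1)$. For $\max(i,1)\le j\le i+\nu$, the vector $\partial X/\partial\tau_j$ becomes
\begin{multline*}
-M(\tau_{i+\nu})\cdots M(\tau_{j+1})M'(\tau_j)x^{j-1}\\
=\pm|x^{j-1}|\big(M_*^{\,i+\nu-j}b+o(1)\big).
\end{multline*}
The derivative along $y$ becomes $x^{i+\nu}$. The limit direction of this vector is outside the second exceptional hyperplane. So the rescaled columns of $D_i$ tend to a basis, and $D_i$ is invertible.

A transformed right hand side of size $P$ is thus matched by increments $O(P/|x^{j-1}|)$ in $\tau_j$ and $O(P/|x^{i+\nu}|)$ in $y$. Since $\delta|x^{j-1}|\asymp|x^j|$, their norm is $O(P/|x^{i+\nu}|)$. For $\partial X/\partial\tau_i$ one has $P=O(|x^{i-1}|)=O(\delta^{-n}|x^{i+\nu}|)$. For $z:=x-\bar x$ and $i=0$ one has $P=O(\Delta\delta^{1-n}|x^\nu|)$. Therefore Lemma \ref{L:round} applies with $\vartheta=O(\Delta\delta^{-n})=O(\Delta^\gamma)$.

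Finally, round the last $\nu$ intervals to the grid. This changes the final state by $O(\Delta|x^{l-\nu}|)=O(\Delta\delta^{1-n})=O(\Delta^{1/n})$. \qed

For the second maneuver, put $s_k:=\sum_{i\le k}(a_i-a_1)$. Then $s_0=\dots=s_p=0$ and $s_n=H-na_1$.

\begin{Lem}\label{L:hold}
Let $l>2n$, and let $\mathcal{O}\subset\R^n$ be nonempty and open. There are $\bar y\in\mathcal{O}$ and vectors $\xi=\xi(\Delta)\to\xi^\circ\ne0$ with the following property. For every $x=\xi+O(\Delta^{1/n})$ there is a grid schedule of $l$ intervals, of duration $t=(l-2n+o(1))L/(s_n+\gamma)$, with
\begin{equation*}
M_\bt x=\theta(\bar y+o(1)),\quad 0<\theta=O(e^{a_1t}).
\end{equation*}
\end{Lem}

\textit{\textbf{Proof of Lemma \ref{L:hold}}}:
For any tolerance, the times $T$ at which all phases $\exp(\mathrm{i}T\operatorname{Im}\mu_j)$ are within that tolerance of $1$ have bounded gaps, by recurrence of linear flows on a torus. So one can choose
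\begin{equation*}
T=(1+o(1))L/(s_n+\gamma),\quad T'\to\infty,\quad T'=o(L),
\end{equation*}
with all phases tending to $1$ at both $T$ and $T'$. Write $\tau_j=T_j+u_j$, where $T_j=T'$ for the first $n$ and the last $n$ indices, and $T_j=T$ otherwise. The offsets $u_j$ stay bounded. Let $W$ be a subspace of dimension $p$ with a basis starting with $\bar y$, so that $\nu=n-p$. This basis and the nominal offsets are chosen in Step 2.

\textit{Step 1: upper bounds on determinants.} Put $G_j:=e^{a_1\tau_j}M(\tau_j)^{-1}$, $\xi_l:=y$ and $\xi_{j-1}:=G_j\xi_j$. Apart from the common factor $\exp(-a_1\sum\tau_j)$, one has $X=\xi_0$ and
\begin{equation}
\frac{\partial X}{\partial\tau_j}=-G_1\cdots G_jZ(\tau_j)\xi_j,\quad
\frac{\partial X}{\partial y}=G_1\cdots G_l|_W . \label{cols}
\end{equation}
This factor is omitted in Steps 1 and 2. By (\ref{asym}), uniformly for bounded $u_j$,
\begin{equation}
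e^{s_k\tau_j}\wedge^kG_j\to(\wedge^kF)\,P_k(u_j). \label{wedge}
\end{equation}
Here $P_k(u)$ is diagonal in the basis of $k$-vectors $e_{\mathcal I}$. With $\mu_{\mathcal I}:=\sum_{i\in\mathcal I}\mu_i$, it multiplies $e_{\mathcal I}$ by $\exp(-\mathrm{i}u\operatorname{Im}\mu_{\mathcal I})$ if $\mathcal I$ minimizes $\operatorname{Re}\mu_{\mathcal I}$ among the $k$-subsets, and by zero otherwise. In particular, all $G_j$ and $\xi_j$ are bounded.

Consider a determinant formed from $p'$ columns of $\partial X/\partial y$ and the columns $\partial X/\partial\tau_j$, $j\in\mathcal J$, where $p'+|\mathcal J|=n$. Up to sign, it is computed as follows. Start with the wedge of the $p'$ basis vectors. For $j=l,\dots,1$, first wedge with $Z(\tau_j)\xi_j$ if $j\in\mathcal J$, and then apply $\wedge^{k_j}G_j$, where
\begin{equation*}
k_j:=p'+|\mathcal J\cap[j,l]| .
\end{equation*}
By (\ref{wedge}), the determinant is
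\begin{equation}
O\Big(\exp\big(-\textstyle\sum_js_{k_j}\tau_j\big)\Big). \label{scale}
\end{equation}
For $\det D_i$ the degrees are $k_j=n$ for $j\le i$, then $n,n-1,\dots,p+1$ for $j=i+1,\dots,i+\nu$, and $p$ afterwards.

\textit{Step 2: the order (\ref{scale}) is attained by every $\det D_i$.} Divided by the exponential in (\ref{scale}), $\det D_i$ converges locally uniformly to a trigonometric polynomial in $u_1,\dots,u_l$, whose coefficients are polynomials in $y$ and the basis of $W$. Set $y=\bar y$, and consider the term in which the total of the frequencies $\operatorname{Im}\mu_{\mathcal I}$ is largest for each $u_j$.

By the ordering of the eigenvalues, for $k\ge p$ the set $\{1,\dots,k\}$ is the only minimizing set with the largest frequency. The coefficient of this term is therefore obtained by two replacements. Each $P_k$ with $k\ge p$ becomes the projection on $e_1\wedge\dots\wedge e_k$. In the recursion for $\xi_j$, each $P_1$ becomes the projection $\Pi$ on the first $p$ coordinates. The latter replacement gives
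\begin{equation*}
\xi_j=F\zeta_j,\quad\zeta_j:=F_0^{\,l-j-1}\Pi\bar y,\quad j<l.
\end{equation*}
After each step of the computation in Step 1, the multivector is now a multiple of $Fe_1\wedge\dots\wedge Fe_{k_j}$. Hence the coefficient is, up to sign, a product of powers of $\det F_0$ and $\det F$, of numbers $g_k(\zeta_j)$ with $p\le k<n$, and of one factor from the step $j=l$. If $\omega$ is the wedge of the basis of $W$, that factor is the leading coordinate of $\omega$ when $l\notin\mathcal J$, and of $\omega\wedge Z\bar y$ when $l\in\mathcal J$.

By (R1), each factor is a nonzero polynomial in the basis of $W$. For the leading coordinate of $\omega\wedge Z\bar y$, this is seen at the complex point $W=F\Span\{e_1,\dots,e_p\}$, $\bar y=F\zeta$, where it is a nonzero multiple of $g_p(\zeta)$. Choose a real basis with $\bar y\in\mathcal O$ and $\Pi\bar y\ne0$ at which all the factors are nonzero.

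All the limiting trigonometric polynomials are then nonzero. So is the limit of $\xi_0$, whose corresponding coefficient is $F\zeta_0$. Fix nominal offsets $\bar u$ at which none of them vanishes, and small constants $\sigma,\rho$ such that they stay away from zero on the box. Then each $|\det D_i|$ has exactly the order (\ref{scale}) on the box. Let $\xi$ be the nominal value of $\xi_0$. It converges to some $\xi^\circ\ne0$.

\textit{Step 3: rounding.} By Cramer's rule, an entry of $D_i^{-1}\partial X/\partial\tau_i$ is a ratio of two determinants. Its numerator is $\det D_i$ with one column replaced by $\partial X/\partial\tau_i$. This replacement leaves $k_j$ unchanged for $j\le i$, and lowers it by zero or one for $j>i$. Since $s_k-s_{k-1}=a_k-a_1$ and $s_p=s_{p-1}$, Steps 1 and 2 give
\begin{equation*}
\|D_i^{-1}\partial X/\partial\tau_i\|=O\Big(\prod_{k=p+1}^ne^{(a_k-a_1)T}\Big)=O(e^{s_nT})=o(1/\Delta).
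\end{equation*}
Let $\bar t:=\sum\bar\tau_j$ and $z:=e^{-a_1\bar t}(x-\xi)$. The columns (\ref{cols}) are bounded. In $\det D_0$, only the first $\nu$ intervals, of length $T'+O(1)$, have $k_j>p$. Hence $\|D_0^{-1}z\|=O(\Delta^{1/n})e^{O(T')}=o(1)$.

Lemma \ref{L:round} now applies with $\vartheta=o(1)$. It gives a schedule that maps $e^{-a_1\bar t}x$ to $\bar y+o(1)$. Rounding the last $\nu$ intervals adds an error $\Delta e^{O(T')}=o(1)$. As $t=\bar t+O(1)$, the lemma holds with $\theta=e^{a_1\bar t}$. \qed

\textit{\textbf{Proof of Theorem \ref{T:up}}}:
By Definition \ref{D:U}, the implicit function theorem and the compactness of $\K$, there is a number $l_0$ with the following property. Each $x$ with direction in $\K$ can be steered exactly onto any line close enough to $\ker M(\tau^*)$, for a singular time $\tau^*$ depending on $x$, by at most $l_0$ intervals. These intervals lie in a fixed compact set of positive nonsingular times, and the required closeness is uniform in $x$.

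Fix $\gamma\in(0,1)$ and $l_2>2n$. Apply Lemma \ref{L:hold} with $l=l_2$ and with $\mathcal O$ the set of vectors whose direction is in $\Int\K$. This gives $\xi\to\xi^\circ$.

By irreducibility and $M(0)=I$, the vectors $M_\bt^{-1}\xi^\circ$, over lists of $n$ nonnegative nonsingular times, span $\R^n$. Indeed, their span grows with the length of the list until it is invariant. These vectors depend meromorphically on $\bt$. So there is a fixed nonsingular schedule $\bt^\circ$ of $n$ intervals for which $M_{\bt^\circ}^{-1}\xi^\circ$ avoids the exceptional hyperplanes of all singular times. Lemma \ref{L:con} is used with $\bar y=M_{\bt^\circ}^{-1}\xi$ and with $l$ equal to
\begin{equation*}
l_1:=n+\Big\lceil\frac{na_1l_2}{(1-\gamma)(s_n+\gamma)}\Big\rceil .
\end{equation*}

Starting from $x$, run four schedules in succession.
\begin{enumerate}
\item Steer to the line of the vector $\bar x$ of Lemma \ref{L:con}, with the intervals rounded to the grid. The relative error is $O(\Delta)$.
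\item Run the schedule of Lemma \ref{L:con}.
\item Run $\bt^\circ$ rounded to the grid. The state is now a multiple of $\xi+O(\Delta^{1/n})$.
\item Run the schedule of Lemma \ref{L:hold}.
\end{enumerate}
For small $\Delta$, the final direction is in $\Int\K$. The norm has been multiplied by $O(\delta^{l_1}e^{a_1t})$, which tends to zero by the choice of $l_1$. These estimates are uniform over $\K$, so (\ref{cycle}) holds.

The number of intervals per second, multiplied by $L$, is at most
\begin{equation*}
\frac{(l_0+l_1+n+l_2)(s_n+\gamma)}{l_2-2n}+o(1).
\end{equation*}
The number $l_0$ does not depend on $l_2$ or $\gamma$. As $l_2\to\infty$, the fraction tends to $s_n+\gamma+na_1/(1-\gamma)$, which tends to $H$ as $\gamma\to0$. Choose $\gamma$, then $l_2$, and then $\Delta$ small, so that the bound is below $H+\epsilon$. For fixed $\Delta$, condition (\ref{cycle}) is open in $x$, so finitely many schedules cover $\K$. \qed

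\textit{\textbf{Proof of Theorem \ref{T:U}}}:
a) Without a singular time, $\U$ is empty by definition. With one, take $\bar y=q$ in the proof of Lemma \ref{L:con}. Then $D_0$ is invertible, so $\bar x\in\U$.

b) By (\ref{asym}), $\|M(\tau)^{-1}\|\le Ce^{-a_1\tau}$ for all $\tau\ge0$, with $C>1$ and $a_1>0$. After $j$ transmissions in time $t$, the state has norm at least $C^{-j}e^{a_1t}|x|$. Hence $r_-\ge a_1/\ln C$.

c) In the first case, $\det M(0)=1$ and $\det E=\det A_c/\det A<0$. In the second, $\det M(\tau)=e^{\tau\operatorname{tr}A}\chi(\tau)$, where $\chi(\tau):=1+K\int_0^\tau e^{-As}B\,ds$. If $-\beta$ is the given eigenvalue, then
\begin{equation*}
\int_0^\infty e^{-\beta\tau}\chi(\tau)d\tau=\frac{\det(\beta I+A_c)}{\beta\det(\beta I+A)}=0,
\end{equation*}
so $\chi$ changes sign.

For d) and e), a singular time exists, in the latter case by c), and the case $n=1$ is immediate. Let $\C$ be the set of directions outside $\U$, and suppose that it is nonempty. It is closed and proper. Every invertible $M(\tau)$ maps $\C$ into itself, because $M(\tau)^{-1}\U\subset\U$.

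d) Let $n=2$. By irreducibility, $\C$ contains an arc. No null direction of a singular time is in $\Int\C$, since by (\ref{pole}) it is a limit of directions of $M(\tau^*+s)^{-1}y$ with $y\in\U$.

Take $x$ with direction in $\Int\C$. Let $\mathcal S$ be the closure of the positive multiples of the vectors $M_\bt x$, over nonsingular schedules. These vectors have directions in $\Int\C$, so no $M(\tau)$ annihilates them. Each is therefore joined to $x$ by a path in $\mathcal S\setminus\{0\}$. Thus $\mathcal S$ is a sector whose interior misses $\pm q$. It is a convex cone in a half-plane, invariant under all $M(\tau)$. By irreducibility, it spans the plane and contains no line.

The cone $\mathcal S$ is invariant under $e^{A_ct}=\lim_jM(t/j)^j$. Hence it is invariant under $-A_c^{-1}=\int_0^\infty e^{A_ct}dt$, and under
\begin{equation*}
-M(\tau)A_c^{-1}=-A_c^{-1}-\Phi(\tau),\quad\Phi(\tau):=\int_0^\tau e^{As}ds .
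\end{equation*}
So $-P\mathcal S\subset\mathcal S$ for every limit point $P$ of $\Phi(\tau)/\|\Phi(\tau)\|$ as $\tau\to\infty$. If $A$ has real eigenvalues, then $P$ is a positive multiple of a projection, hence of $(-P)^2$. Otherwise, $-P$ is also a limit point. In both cases $P\mathcal S\subset\mathcal S\cap(-\mathcal S)=\{0\}$, which contradicts $\|P\|=1$.

e) The argument uses standard ideas on accessibility \cite{JS} and on semigroups with interior points \cite{SMT}. Let $\mathcal G$ be the semigroup of all $M_\bt$ with $\bt$ nonsingular.

\textit{The interior of $\mathcal G$ accumulates at $I$.} Choose a length and a nonsingular schedule at which the analytic map $\bt\mapsto M_\bt$ has the largest possible rank, and let $\Sigma$ be its local image. Appending an interval near zero cannot raise the rank. By the constant rank theorem, the vector fields $g\mapsto Z(\tau)g$, for small $\tau$, are tangent to $\Sigma$, and so are their brackets.

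By analyticity, the span of these $Z(\tau)$ contains the limit $A$. It therefore contains all the matrices $Z(\tau)-A=BKe^{-A\tau}/\chi(\tau)$. Since (R3) makes $(K,A)$ observable, it contains $B\eta^T$ for every $\eta\in\R^n$. Brackets with $A$ then give all matrices, by controllability. So the largest rank is $n^2$, and by analyticity it is attained at arbitrarily short schedules.

\textit{All $g\in\Int\mathcal G$ have a spectral gap at a common index.} Such a $g$ maps $\C$ into $\Int\C$. Split $\R^n$ into the invariant subspaces of $g$ that collect eigenvalues of equal modulus. On the directions of each such subspace $g$ is chain transitive, that is, any two are joined by an orbit with arbitrarily small jumps \cite[Ch.~4]{CK}. Hence these directions lie either all in $\Int\C$ or all outside $\C$.

The forward orbit of a direction approaches the subspace of largest modulus in which it has a component, and the backward orbit approaches the one of smallest modulus. It follows that the subspaces inside $\C$ are those whose modulus exceeds some threshold. It also follows that their sum $V$ has all its directions in $\Int\C$, while the sum $V'$ of the others has none in $\C$. So $k:=\dim V$ is between $1$ and $n-1$, and the $k$th largest eigenvalue modulus of $g$ exceeds the next. The space $V$ of any such $g$ meets the space $V'$ of any other only at zero, so $k$ does not depend on $g$.

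\textit{The index is not even.} For even $k$ and small $t>0$, the eigenvalues of $e^{A_ct}$ in positions $k$ and $k+1$ are a simple nonreal pair, whose modulus is shared by no other eigenvalue. This persists for nearby matrices. These include points of $\Int\mathcal G$, namely $g_0M(t/j)^j$ with $j$ large and $g_0\in\Int\mathcal G$ near $I$.

\textit{The index is not odd.} Let $k$ be odd, and let $\mathcal I$ index the $k$ largest eigenvalues of $A$. With $K_i$ and $B_i$ the entries of $K$ and $B$ in the eigenbasis, the principal minor of $E$ on $\mathcal I$ is $\kappa:=1+\sum_{i\in\mathcal I}K_iB_i/\lambda_i$. This is the constant Laurent coefficient of
\begin{equation*}
1-\sum_i\frac{K_iB_i}{s-\lambda_i}=\frac{\det(sI-A_c)}{\det(sI-A)}
\end{equation*}
in the annulus $\lambda_{n-k}<|s|<\lambda_{n-k+1}$. Expanding each $1/(s-\lambda_i)$ geometrically shows that all Laurent coefficients of $1/\det(sI-A)$ there have the sign $(-1)^k$. The Hurwitz numerator has positive coefficients, so $\kappa<0$. By (\ref{E}), for a fixed large $T$ the matrix $\wedge^kM(T)$ has a simple, strictly dominant, negative eigenvalue.

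Take $g_0\in\Int\mathcal G$ near $I$, and let $V,V'$ be the spaces of $g_0M(T)$. They are close to the corresponding spaces of $M(T)$. Represent them by multivectors $\omega,\omega'$ with $\omega\wedge\omega'=1$. The continuous function
\begin{equation*}
\Psi(\tau):=\big(\wedge^k(g_0M(\tau))\,\omega\big)\wedge\omega'
\end{equation*}
is positive at $0$ and negative at $T$. A small perturbation of $V$ and $V'$ keeps these signs, and keeps the directions of $V$ inside $\C$ and those of $V'$ outside. It can be chosen to make $\Psi\ne0$ at the finitely many singular times, where $M$ has rank $n-1\ge k$. At all other times $\Psi\ne0$, because the directions of $g_0M(\tau)V$ lie in $\C$. This contradicts the intermediate value theorem. Hence $\C$ is empty. \qed

\end{document}
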